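# BLOCK DESIGNS BEYOND D-OPTIMALITY: WHAT ACCURATE PREDICTIONS CAN BUY UNDER A LABEL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

D-optimal active inference selects labels to minimize the volume of a Wald ellipsoid. We ask how small any valid confidence set can be. The target is a $p$-dimensional linear function of the means of $N$ independent bounded labels, of which $n$ may be queried. For every pool of covariates, we answer the question up to logarithmic factors through the value $\Psi_n$ of a determinant maximization problem. For binary labels with means bounded away from 0 and 1, no adaptive strategy, whatever predictions it uses, has median normalized volume below order $\Psi_n/\log N$. Conversely, a block-sampling procedure is valid in finite samples for arbitrary predictions, and it attains order $\Psi_n\log n$ when the predictions equal the label means. Up to constants, $\Psi_n$ always lies between the D-optimal values for $np$ labels and for $n\sqrt p$ labels. In the same binary setting, with $n\ge\sqrt p$, independent sampling reaches the value for $n\sqrt p$ labels and can improve on it by at most a logarithmic factor. Sparse random covariates realize every exponent in between.

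## 1 INTRODUCTION

### 1.1 MOTIVATION AND PROBLEM FORMULATION

Prediction-powered and active inference combine many cheap predictions with a few trusted labels (Angelopoulos et al., 2023a;b; Zrnic and Candès, 2024). For multivariate targets, the `OptAPI` paper (Anonymous, 2026) proposes to judge a labeling policy by the volume of its joint confidence region. It minimizes that volume within one family of procedures: labels are drawn independently, the estimator uses inverse probability weights, and the region is a Wald ellipsoid. Validity requires none of these choices. This leaves the underlying question open:

*Over all ways of choosing the labels and all valid confidence sets, how small can accurate predictions make the volume?*

Consider a pool of $N$ items with independent labels $Y_i\in[0,1]$, unknown means $\mu_i$, and fixed predictions $f_i\in[0,1]$. We condition on the covariates. The target is

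$$\theta^\star=A\mu=\sum_{i=1}^N a_i\mu_i\in\mathbb R^p, \tag{1.1}$$

where the matrix $A$, with columns $a_i$, is known. Examples include subgroup means, least squares coefficients with $a_i=(X^\top X)^{-1}x_i$, and the moment vector $N^{-1}\sum_i x_i\mu_i$ that determines a logistic regression fit. No regression model is assumed. Known item-specific label ranges can be absorbed into the $a_i$.

A *procedure with budget $n$* queries at most $n$ items, each chosen using $A$, $f$, earlier labels and external randomness. It reports a measurable random set $\mathcal C\subseteq\mathbb R^p$. The procedure is *honest* if $\mathbb P(\theta^\star\in\mathcal C)\ge1-\alpha$ for every distribution of independent labels in $[0,1]$. We measure size by the normalized volume

$$v(\mathcal C)=\left(\frac{\operatorname{vol}\mathcal C}{\operatorname{vol}\{\theta:\|\theta\|^2\le p\}}\right)^{2/p}. \tag{1.2}$$

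The ellipsoid $\{\theta:\|\theta-\theta_0\|^2_{\Sigma^{-1}}\le pt\}$ has $v=t\det(\Sigma)^{1/p}$. Ratios of $v$ therefore extend the effective sample size ratios of `OptAPI` to sets of any shape.

### 1.2 Contribution and Organization

When predictions are accurate, it is cheaper to check them than to estimate the target afresh. The cost of checking depends on which items are labeled *together*, so the design to optimize is a distribution over blocks of items.

- **A design criterion for every pool.** We define a determinant maximization problem with value $\Psi_n$ and prove an equivalence theorem that produces an optimal block design (Theorem 1). If $W_m$ is the D-optimal value with $m$ labels, then $\frac38W_{np}\le\Psi_n\le3W_{n\sqrt p}$ (Theorem 2).
- **Bounds that match up to logarithms.** For binary labels with means bounded away from 0 and 1, every honest adaptive procedure has median $v\gtrsim\Psi_n/\log N$ (Theorem 3). An honest two-stage procedure has median $v\lesssim\Psi_n\log n$ when $f=\mu$. Its guarantee also allows power tuning and small prediction errors (Theorem 4).
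- **The limit of independent sampling.** For the same binary labels, $f=\mu$ and $n\ge\sqrt p$, the best volume under independent sampling is $W_{n\sqrt p}$ up to a logarithmic factor (Theorem 5). In large pools with random covariates of density $q\ge1/p$, the best gain over D-optimality is $\max\{\sqrt p,1/q\}$, up to logarithms (Proposition 6).

**Organization.** Section 2 places these results in the literature. Section 3 gives the criterion, the procedure and the theorems. Section 4 evaluates the criterion in examples, and Section 5 lists limitations and open questions. All proofs are in the Appendix.

## 2 EXISTING WORKS

**Prediction-powered and active inference.** PPI and PPI++ use predictions as control variates (Angelopoulos et al., 2023a;b). Active inference adds unequal sampling probabilities (Zrnic and Candès, 2024), which `OptAPI` selects by D-optimality. Recent work covers multiwave sampling (Kluger and Bates, 2026), fixed-size sampling (Skalnes and Oberst, 2026), and adaptive sampling without replacement (Wu et al., 2026). These methods reduce the covariance of an asymptotically normal estimator. Our results are compatible with efficiency bounds for such estimators, because we require coverage everywhere but small volume only where the predictions are good.

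**Honest adaptive confidence sets.** In a Gaussian sequence model, an honest ball can improve its squared radius by a factor of order $\sqrt p$ at a favored point, and no more (Li, 1989; Baraud, 2004; Cai and Low, 2006; Robins and van der Vaart, 2006). Theorem 5(b) uses the quadratic risk estimate from this literature; see also Kong and Valiant (2018). Brown et al. (1995) minimize expected volume at a favored point. You et al. (2026) determine honest radii with possibly biased auxiliary studies. In these works the experiment is given. We optimize the experiment as well, and we know of no earlier characterization that covers an arbitrary pool and all adaptive strategies.

**Optimal design and query complexity.** Theorem 1 is modeled on the equivalence theorem of Kiefer and Wolfowitz (1960). The weights in Lemma A.3 are a capped form of $\ell_1$ Lewis weights (Lewis, 1978). Our audit examines a few blocks closely and many blocks lightly, following Levin's work investment strategy (see Goldreich, 2014). Hiding Gaussian correlations from adaptive queries is the theme of Aaronson and Ambainis (2018) and Bansal and Sinha (2021). Our lower bound uses the interpolation of Raz and Tal (2019) in the stochastic calculus form of Wu (2022). It also needs a weighted form of the second-level Fourier bounds for decision trees (Tal, 2020; Girish et al., 2021), which we prove directly.

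Table 1: Median normalized volume, up to constants, for binary labels with $f=\mu$ bounded away from 0 and 1, and $n\ge\sqrt p$.

| Sampling | Confidence set | Attained | Lower bound |
|---|---|---|---|
| Independent (`OptAPI`) | Wald ellipsoid, oracle covariance | $W_n$ | $W_n$ |
| Independent (Theorem 5) | Any honest set | $W_{n\sqrt p}$ | $W_{n\sqrt p}/\log N$ |
| Any adaptive rule (Theorems 3–4) | Any honest set | $\Psi_n\log n$ | $\Psi_n/\log N$ |

## 3 METHODOLOGY

### 3.1 GENERAL FRAMEWORK

Throughout, $N,n\ge2$, the vectors $a_i$ are nonzero and span $\mathbb R^p$, and $\alpha\in(0,1/4]$. Fix $\beta\in(0,1/2)$ and $\kappa\in(0,1/2]$. Constants $c>0$ depend only on $\kappa$, and constants $C$ only on $\alpha$ and $\beta$. We write $\mathbb P_\mu$ for the law with independent labels $Y_i\sim\mathrm{Bern}(\mu_i)$, and $\|z\|_M^2=z^\top Mz$.

For a square matrix $M$, let $M^\circ$ be $M$ with its diagonal set to zero. For $S\subseteq[N]$, let $M_S^\circ$ be $M^\circ$ with all entries outside $S\times S$ also set to zero.

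**The D-optimal benchmark.** For real $m>0$, put

$$V(w)=\sum_{i=1}^N\frac{a_ia_i^\top}{w_i},\qquad W_m=\min\Big\{\det V(w)^{1/p}:\ w\in(0,1]^N,\ \sum_iw_i\le m\Big\}. \tag{3.1}$$

With independent indicators $\xi_i\sim\mathrm{Bern}(\pi_i)$, the active estimator of (1.1) is

$$\sum_ia_i\{\lambda f_i+(Y_i-\lambda f_i)\xi_i/\pi_i\}.$$

Suppose the labels are binary and $f=\mu\in[\kappa,1-\kappa]^N$. Then $\lambda=1$ is optimal, and the covariance $\sum_i\mu_i(1-\mu_i)a_ia_i^\top/\pi_i$ lies between $\frac\kappa2V(\pi)$ and $\frac14V(\pi)$. The Wald ellipsoid with jointly optimal $(\pi,\lambda)$ therefore has $v$ of order $W_n$.

### 3.2 Oracle Optimal Design

Define

$$\mathcal K_n=\big\{K\succeq0:\ K_{ii}\le1\text{ for all }i,\quad\|K_S^\circ\|_F\le1\text{ for all }|S|\le n\big\},$$

$$\Psi_n=\max_{K\in\mathcal K_n}\det(AKA^\top)^{1/p}. \tag{3.2}$$

This is the maximum of a concave function over a compact convex set of $N\times N$ matrices. One can read $K$ as the covariance of a random perturbation of $\mu$. The constraint says that no $n$ items carry enough correlation to expose the perturbation, and the objective measures how widely it moves the target.

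**Definition 1.** A *block design* consists of a $p\times p$ matrix $B\succ0$, a diagonal $N\times N$ matrix $D\succeq0$, and a finitely supported law $\nu$ of a pair $(S,H)$. Here $|S|\le n$, and $H$ is symmetric with $H=H_S^\circ$. We require

$$\operatorname{tr}D+\|H\|_F\le1\quad\nu\text{-a.s.},\qquad \frac1pA^\top B^{-1}A\preceq D+\mathbb E_\nu H. \tag{3.3}$$

By (3.3), the squared error of the predicted target is controlled by an average of quadratic statistics, each of which involves at most $n$ labels.

**Theorem 1** (Equivalence theorem)**.** *The minimum of $\det(B)^{1/p}$ over block designs is attained and equals $\Psi_n$. If $K^\star$ solves (3.2), then some optimal block design has $B=AK^\star A^\top$.*

**Theorem 2** (Comparison with D-optimality)**.** *For every pool and budget,*

$$\tfrac38\,W_{np}\le\Psi_n\le3\,W_{n\sqrt p}.$$

**Remark 1.** *For $p=1$ the two criteria agree up to constants. The gain is thus specific to joint inference.*

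### 3.3 Estimation

Fix a block design, and let $\pi_i=\nu(i\in S)$ and $\langle u,u'\rangle_\pi=\sum_i\pi_iu_iu_i'$. Note that $\sum_i\pi_i\le n$.

**Stage I: Power tuning.** Let $\mathcal L\subseteq\mathbb R^N$ be a fixed space of corrections, of dimension $k\ge0$. For example, $\mathcal L=\operatorname{span}\{f\}$ tunes $\lambda$. Choose a maximal $\langle\cdot,\cdot\rangle_\pi$-orthonormal family $(\phi_l)$ in $\mathcal L$, and put $\omega=\beta/8$.

Draw a set $T_0$ by including each $i$ independently with probability $\omega\pi_i$. If $|T_0|>n/2$, query nothing and set $\widehat f=f$. Otherwise, query $T_0$ and set

$$\widehat f=\operatorname{clip}_{[0,1]}\Big(f+\sum_l\widehat c_l\phi_l\Big),\qquad\widehat c_l=\frac1\omega\sum_{i\in T_0}\phi_l(i)(Y_i-f_i). \tag{3.4}$$

**Stage II: Block audit.** Let $r=Y-\widehat f\in[-1,1]^N$. The *score* of a block and the average score are

$$h(H,r)=|r^\top Hr|+\|Hr\|^2\in[0,2n],\qquad\bar h=\mathbb E_\nu h(H,r). \tag{3.5}$$

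We need an upper confidence bound on $\bar h$. Labeling one whole block does not suffice, because the errors may be concentrated in rare blocks. We therefore subsample many blocks. The term $\|Hr\|^2$ is included so that the score controls its own subsampling variance.

1. A **vote** on $(S,H)$ at threshold $t\ge200$ keeps each item of $S$ independently with probability $\rho=200/t$. It queries the resulting set $T$, at cost $|T|$. With $u_i=r_i\mathbf 1\{i\in T\}/\rho$, it computes
$$\widehat h=|u^\top Hu|+u^\top(H^2)^\circ u.$$
The vote is an *alarm* if $\widehat h>t$, and *quiet* otherwise.
2. A **check** repeats independent votes until quiet votes outnumber alarms. The block is then *cleared*.
3. **Audit$(L,m)$** draws $n$ independent blocks from $\nu$ and checks the $j$th at threshold $Lj$. It fails, without querying further, as soon as the next vote would take its total cost above $m$. It passes if all blocks are cleared.

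An alarm costs at least two labels, so every audit terminates.

### 3.4 Theoretical Guarantees

**Theorem 3** (Lower bound for all adaptive procedures)**.** *Every honest procedure with budget $n$ satisfies, for every $\mu\in[\kappa,1-\kappa]^N$,*

$$\mathbb P_\mu\Big\{v(\mathcal C)>\frac{c\,\Psi_n}{\log N}\Big\}\ge0.95-\alpha.$$

This bound holds at each such $\mu$ separately. In particular, it applies to a procedure whose predictions are exactly $\mu$.

**Theorem 4** (Validity and attainment)**.** *Algorithm 1, run with an optimal block design, uses at most $n$ labels and is honest. For any independent labels in $[0,1]$, put*

$$\delta^2=\min_{g\in\mathcal L}\frac1n\sum_i\pi_i(\mu_i-f_i-g_i)^2\ \le\ \min_{g\in\mathcal L}\|\mu-f-g\|_\infty^2.$$

*Then, with probability at least $1-\beta$,*

$$v(\mathcal C)\le C\,\Psi_n\,(\log n+k+n\delta^2).$$

The algorithm does not need to know $\delta$. Taking $k=0$ answers the question of Section 1.1. For binary labels with $f=\mu\in[\kappa,1-\kappa]^N$, and for every pool,

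$$\boxed{\ \frac{c\,\Psi_n}{\log N}\ \le\ \inf_{\text{honest, budget }n}\ \operatorname{median}\,v(\mathcal C)\ \le\ C\,\Psi_n\log n.\ } \tag{3.6}$$

By *independent sampling* we mean independent indicators $\xi_i\sim\mathrm{Bern}(\pi_i)$ with nonrandom $\pi_i$ and $\sum_i\pi_i\le n$. The budget is then met in expectation. This class contains the oracle A- and D-optimal policies.

**Theorem 5** (Independent sampling)**.**

*(a) Let $n\ge\sqrt p$. Every honest set based on independent sampling satisfies, for every $\mu\in[\kappa,1-\kappa]^N$,*

$$\mathbb P_\mu\{v(\mathcal C)>c\,W_{n\sqrt p}/\log N\}\ge0.95-\alpha.$$

*(b) Let $w$ attain $W_{n\sqrt p}$, and let $\Delta=\|\theta^\star-Af\|^2_{V(w)^{-1}}$. Independent sampling with $\pi=w/\sqrt p$ admits an honest ellipsoid such that $v(\mathcal C)\le C\,W_{n\sqrt p}(1+\Delta/p)$ with probability at least $1-\beta$.*

**Remark 2** (Inaccurate predictions)**.** *Part (b) needs only the predicted target $Af$ to be accurate. For protection against arbitrary predictions, spend half of the budget, in expectation, and half of $\alpha$ on a Chebyshev ellipsoid around the D-optimal active estimator with $\lambda=1$. That estimator has covariance at most $V(\pi)$, so intersecting the two sets gives $v\le CW_n$ in all cases.*

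**Remark 3** (Other block designs)**.** *Theorem 4 holds for any block design, with $\det(B)^{1/p}$ in place of $\Psi_n$. If blocks are restricted to a given list, the proof of Theorem 1 is unchanged, and (3.2) has one Frobenius constraint per listed block.*

**Algorithm 1** Block-audited inference

**Input:** $A$, $f$, budget $n$, block design $(B,D,\nu)$, correction space $\mathcal L$, levels $\alpha,\beta$.

1. **Stage I.** Compute $\widehat f$ as in Section 3.3.
2. **Stage II.** For $l=0,1,\dots$, put $L_l=2^l\cdot6400(1+\log n)/\beta$. If $L_l\ge2n$, stop. Otherwise, run Audit$(L_l,2^{-l}n/4)$ and stop if it passes. Let $\widehat L$ be the final $L_l$.
3. **Inference.** With $\gamma=3\log(8/\alpha)$, set
$$\mathcal C=\big\{\theta:\|\theta-A\widehat f\|^2_{B^{-1}}\le p\,(2+2\gamma\widehat L+1/\alpha)\big\}.$$

**Output:** $\mathcal C$.

## 4 EXAMPLES

### 4.1 Subgroup Means

Split the pool into $p$ groups of equal size $N/p\ge n$, and let $\theta^\star$ list the group means. Then $W_n=p/n$, while $3/(8n)\le\Psi_n\le4/n$ (Appendix F). The criterion is as small as if each group had received the whole budget.

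### 4.2 Sparse and Dense Covariates

Let $x_1,\dots,x_N\in\{0,\pm1\}^p$ have independent entries, equal to each of $\pm1$ with probability $q/2$, where $1/p\le q\le1$. Put $a_i=x_i/(N\sqrt q)$, and discard items with $x_i=0$.

**Proposition 6.** *Let $N\ge100p^2$, $\sqrt p\le n\le N$, and $\Gamma=\max\{\sqrt p,1/q\}$. With probability at least $0.9$ over the pool, and with universal constants,*

$$\frac{c}{\min\{N,n\Gamma\}\log N}\le\Psi_n\le\frac{C}{\min\{N,n\Gamma\}},\qquad\frac c{m\log N}\le W_m\le\frac2m\quad(0<m\le N).$$

Suppose $N\ge np$ and $N$ is polynomial in $p$. In the setting of (3.6), the best gain over the D-optimal Wald ellipsoid is then $\Gamma$, up to logarithms. For $q\ge p^{-1/2}$, independent sampling is nearly optimal among all adaptive strategies. For $q=p^{-s}$ with $s\in(1/2,1]$, block sampling gains $p^s$ and beats every independent policy by a polynomial factor.

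## 5 CONCLUDING REMARK

In the setting of (3.6), accurate predictions make $n$ labels worth between $n\sqrt p$ and $np$ labels spent on a D-optimal Wald ellipsoid, up to logarithmic factors in $v$. The program (3.2) locates each pool in this range.

The results have four main limitations. First, the constants are large, so the theorems describe growth in $p$ and promise no practical gain in low dimension. Second, (3.2) has exponentially many constraints, and we give no polynomial-time algorithm for the optimal design. Third, the target is linear in the label means and conditional on the pool. Fourth, the lower bounds require means bounded away from 0 and 1. We also do not know whether the logarithms are necessary, or what the optimal dependence on $\delta$ is in a general pool.

---

# Appendix

**Overview.** Section A collects four lemmas. Section B proves the design theorems, Section C the lower bound, and Section D the guarantees for Algorithm 1. Section E treats independent sampling, and Section F the examples.

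## A USEFUL LEMMAS

**Lemma A.1.** *Let $u_i$ be independent, with means $b_i$ and variances at most $s_i$. If $M$ is symmetric with zero diagonal, then $\mathbb E\,u^\top Mu=b^\top Mb$ and*

$$\operatorname{var}(u^\top Mu)\le4\sum_is_i(Mb)_i^2+2\sum_{i,j}s_is_jM_{ij}^2.$$

*Proof.* With $z=u-b$, we have $u^\top Mu-b^\top Mb=2\sum_i(Mb)_iz_i+2\sum_{i<j}M_{ij}z_iz_j$. The summands are centered and pairwise uncorrelated. □

**Lemma A.2.** *If $K\in\mathcal K_n$ and $T\subseteq[N]$, then $\|K_T^\circ\|_F^2\le1+2|T|(|T|-1)/n^2$.*

*Proof.* This is immediate if $|T|\le n$. Otherwise, average the constraint over the $n$-subsets of $T$. This gives $\|K_T^\circ\|_F^2\le|T|(|T|-1)/\{n(n-1)\}$, and $n(n-1)\ge n^2/2$. □

**Lemma A.3.** *Let $\underline w\in[0,1]^N$ and $\eta>0$. There are $w\in(0,1]^N$ and an $N\times N$ matrix $R\succeq0$ such that:*

*(i) $w_i\ge\underline w_i$ for all $i$, and $\sum_iw_i\le\sum_i\underline w_i+\eta p$;*

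*(ii) $|R_{ij}|\le1/\eta$ for all $i,j$, and row $i$ of $R$ vanishes if $w_i=1$;*

*(iii) $\sum_{i,j}w_iw_jR_{ij}^2\le p$;*

*(iv) $A(I+R)A^\top\succeq\frac34V(w)$.*

*Proof.* Minimize $\log\det V(w)+\eta^{-1}\sum_iw_i$ over $w\in(0,1]^N$ with $w\ge\underline w$. A minimizer exists, because the objective tends to infinity when any $w_i\to0$. At the minimizer, put $V=V(w)$ and $y_i=V^{-1/2}a_i/w_i$. Then $\sum_iw_iy_iy_i^\top=I$.

The $i$th partial derivative of the objective is $1/\eta-\|y_i\|^2$. Hence $\|y_i\|^2\le1/\eta$ if $w_i<1$, and $\|y_i\|^2\ge1/\eta$ if $w_i>\underline w_i$. The second fact gives $w_i\le\underline w_i+\eta w_i\|y_i\|^2$ for every $i$. Summing proves (i).

Let $R$ be the Gram matrix of the vectors $y_i\mathbf 1\{w_i<1\}$. The first fact proves (ii). Put $U=\sum_{i:w_i<1}w_iy_iy_i^\top$, so that $0\preceq U\preceq I$. The sum in (iii) equals $\|U\|_F^2\le p$. Finally,

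$$V^{-1/2}A(I+R)A^\top V^{-1/2}=\sum_iw_i^2y_iy_i^\top+U^2\succeq I-U+U^2\succeq\tfrac34I.\qquad\square$$

**Lemma A.4.** *Let $g\in\mathbb R^N$ have density $e^{-\Phi}$, where $\Phi$ is twice continuously differentiable and $\nabla^2\Phi\preceq2I$. If $O\in\mathbb R^{p\times N}$ has orthonormal rows, then $Og$ has density at most 1.*

*Proof.* Condition on the component of $g$ in $\ker O$. The conditional density $\varrho$ of $Og$ obeys the same Hessian bound. Therefore

$$\varrho(u+x)+\varrho(u-x)\ge2\sqrt{\varrho(u+x)\varrho(u-x)}\ge2\varrho(u)e^{-\|x\|^2}.$$

Integrating over $x\in\mathbb R^p$ gives $1\ge\varrho(u)\int e^{-\|x\|^2}dx\ge\varrho(u)$. Now average over the conditioning. □

## B PROOFS FOR THE OPTIMAL DESIGN

**Proof of Theorem 1.** Write $\langle\cdot,\cdot\rangle$ for the trace inner product. For any block design and any $K\in\mathcal K_n$, (3.3) gives

$$\tfrac1p\operatorname{tr}(B^{-1}AKA^\top)\le\langle D,K\rangle+\mathbb E_\nu\langle H,K_S^\circ\rangle\le\operatorname{tr}D+\mathbb E_\nu\|H\|_F\le1.$$

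The arithmetic–geometric mean inequality for eigenvalues yields $\det(AKA^\top)\le\det B$. Thus $\Psi_n\le\det(B)^{1/p}$.

Conversely, put $B=AK^\star A^\top$. It is positive definite because $I\in\mathcal K_n$. Let $M=A^\top B^{-1}A/p$. First-order optimality of $K^\star$ for $\log\det(AKA^\top)$ says that $\langle M,K\rangle\le1$ on $\mathcal K_n$. By homogeneity, every $K\succeq0$ satisfies

$$\langle M,K\rangle\le\max\Big\{\max_iK_{ii},\ \max_{|S|\le n}\|K_S^\circ\|_F\Big\}=\max_{J\in\mathcal J}\langle J,K\rangle.$$

Here $\mathcal J$ is the convex hull of the matrices $e_ie_i^\top$ and of all symmetric $H=H_S^\circ$ with $|S|\le n$ and $\|H\|_F\le1$. It is compact.

Apply the minimax theorem to $\langle J-M,K\rangle$ on $\mathcal J\times\{K\succeq0:\operatorname{tr}K=1\}$. It gives one $J\in\mathcal J$ with $\langle J-M,K\rangle\ge0$ for all $K\succeq0$, that is, $J\succeq M$.

Write $J=\sum_id_ie_ie_i^\top+\sum_lt_lH_l$ as a finite convex combination, with $H_l$ supported on the block $S_l$. Put $t=\sum_lt_l$ and $D=\operatorname{diag}(d)$. Let $\nu$ select $(S_l,tH_l)$ with probability $t_l/t$; if $t=0$, let it select $(\emptyset,0)$. Then $D+\mathbb E_\nu H=J$ and (3.3) holds. □

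**A projection identity.** For $w\in(0,1]^N$, define

$$G=A^\top V(w)^{-1}A,\qquad P_{ij}=G_{ij}/\sqrt{w_iw_j}. \tag{B.1}$$

The vectors $V(w)^{-1/2}a_i/\sqrt{w_i}$ have Gram matrix $P$, and their outer products sum to $I$. Hence $P$ is an orthogonal projection of rank $p$.

**Proof of Theorem 2.** For the lower bound, apply Lemma A.3 with $\underline w=0$ and $\eta=n$. By (ii), $(I+R)/2\in\mathcal K_n$. By (i) and (iv),

$$\Psi_n\ge\tfrac38\det V(w)^{1/p}\ge\tfrac38W_{np}.$$

For the upper bound, let $w$ attain $W_{n\sqrt p}$ and let $K\in\mathcal K_n$. Apply Lemma A.2 to a random set that contains each $i$ independently with probability $w_i$. Taking expectations gives

$$\sum_{i\ne j}w_iw_jK_{ij}^2\le1+2\Big(\sum_iw_i\Big)^2\Big/n^2\le3p.$$

By (B.1) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}\{V(w)^{-1}AKA^\top\}=\langle G,K\rangle\le\operatorname{tr}P+\|P\|_F\sqrt{3p}\le3p.$$

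The arithmetic–geometric mean inequality gives $\det(AKA^\top)^{1/p}\le3W_{n\sqrt p}$. □

## C PROOF OF THE LOWER BOUND

Call the external randomness of a procedure its *seed*. Given the seed, and with binary labels, the procedure is a decision tree. We may assume that it never queries an item twice.

**Proposition C.1.** *Let $K\succeq0$ have $K_{ii}\le1$ and $\psi=\det(AKA^\top)^{1/p}>0$. Call a seed good if, on every path of its tree, the queried set $S$ satisfies $\|K_S^\circ\|_F\le1$. Suppose a procedure is honest and its seed is good with probability at least $0.99$. Then, for every $\mu\in[\kappa,1-\kappa]^N$,*

$$\mathbb P_\mu\{v(\mathcal C)>c\,\psi/\log N\}\ge0.95-\alpha.$$

**Proof.** We construct a random perturbation of $\mu$ that the procedure cannot detect. We then show that the perturbed target remains spread out given the data. In steps (i)–(iii), a good seed is fixed.

*(i) A derivative bound.* Let $E$ be a set of leaves, and put $F(b)=\mathbb P_{\mu+b}(E)$. We claim that

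$$\Big|\sum_{i,j}K_{ij}\,\partial_i\partial_jF(b)\Big|\le24\kappa^{-2}\sqrt{\log N}\qquad\text{if }\|b\|_\infty\le\kappa/2. \tag{C.1}$$

Work under $\mathbb P_{\mu'}$ with $\mu'=\mu+b$. Let $i_1,\dots,i_m$ be the queried items, where $m\le N$ may be random. Put

$$z_t=\frac\kappa2\cdot\frac{Y_{i_t}-\mu'_{i_t}}{\mu'_{i_t}(1-\mu'_{i_t})},\qquad M_t(i)=\sum_{s\le t\wedge m}K^\circ_{i,i_s}z_s,\qquad\Lambda_t(i)=\sum_{s\le t\wedge m}(K^\circ_{i,i_s})^2.$$

The event $\{t\le m\}$ and the index $i_t$ are determined by the first $t-1$ answers. The $z_t$ are martingale differences with $|z_t|\le1$.

The probability of a leaf is a product of one affine factor in $b_i$ for each queried item $i$. The logarithmic derivative of the $t$th factor is $2z_t/\kappa$. Differentiating twice therefore gives

$$\sum_{i,j}K_{ij}\,\partial_i\partial_jF(b)=\frac8{\kappa^2}\,\mathbb E\Big[\mathbf 1_E\sum_{t\le m}z_tM_{t-1}(i_t)\Big].$$

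By the Cauchy–Schwarz inequality and orthogonality of martingale increments, the absolute value of this expression is at most

$$\frac8{\kappa^2}\Big(\mathbb E\sum_{t\le m}M_{t-1}(i_t)^2\Big)^{1/2}. \tag{C.2}$$

We bound (C.2) by the method of mixtures (de la Peña et al., 2004). Fix $i$ and $t$. Hoeffding's lemma, applied conditionally at each step, gives $\mathbb E\exp\{\lambda M_t(i)-\lambda^2\Lambda_t(i)/2\}\le1$ for all real $\lambda$. Integrate over a centered Gaussian $\lambda$ of variance $N$. Since $1+N\Lambda_t(i)\le1+N(N-1)\le N^2$, this yields

$$\mathbb E\exp\Big\{\frac{M_t(i)^2}{2(\Lambda_t(i)+1/N)}\Big\}\le N.$$

Let $Z$ be the maximum of $M_t(i)^2/(\Lambda_t(i)+1/N)$ over $i\in[N]$ and $0\le t<N$. Then $\mathbb Ee^{Z/2}\le N^3$, so $\mathbb EZ\le6\log N$. On every path,

$$\sum_{t\le m}M_{t-1}(i_t)^2\le Z\sum_{t\le m}\Big(\Lambda_{t-1}(i_t)+\frac1N\Big)\le Z\Big(\frac12\|K_S^\circ\|_F^2+1\Big)\le\frac32Z.$$

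Substituting in (C.2) proves (C.1).

*(ii) An undetectable perturbation.* Let $(b_t)$ be a Brownian motion in $\mathbb R^N$ with covariance $tK$, started at 0 and independent of the seed. Put $\varepsilon=c_1/\log N$, where $c_1=c_1(\kappa)$ is small. Let $\tau$ be the minimum of $\varepsilon$ and the first time at which $\|b_t\|_\infty=\kappa/2$.

For small enough $c_1$, the Brownian maximal inequality gives

$$\mathbb P(\tau<\varepsilon)\le2Ne^{-\kappa^2/(8\varepsilon)}\le0.01,$$

and Itô's formula with (C.1) gives

$$|\mathbb EF(b_\tau)-F(0)|\le12\varepsilon\kappa^{-2}\sqrt{\log N}\le0.01.$$

Fix a smooth function $\varphi:\mathbb R\to[-3\kappa/4,3\kappa/4]$ that equals the identity on $[-\kappa/2,\kappa/2]$ and has bounded first and second derivatives. Under the law $\mathbb Q$, first draw the Brownian path. Then draw independent binary labels with means $\mu_i+\varphi(b_{\varepsilon,i})$. These means equal $\mu+b_\tau$ when $\tau=\varepsilon$. Hence, for every good seed and every $E$,

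$$|\mathbb Q(E\mid\text{seed})-\mathbb P_\mu(E\mid\text{seed})|\le0.02. \tag{C.3}$$

*(iii) The posterior is spread out.* Write $b_\varepsilon=\sqrt\varepsilon K^{1/2}g$ with $g\sim\mathcal N(0,I_N)$. Condition on the seed and on a leaf with queried set $S$. The log-likelihood is a sum of functions of the single coordinates $b_{\varepsilon,i}$, $i\in S$. Each has second derivative bounded by a constant $C_\kappa$, because all means lie in $[\kappa/4,1-\kappa/4]$.

Let $I_S$ be the coordinate projection onto $S$. The negative log posterior density of $g$ has Hessian at most

$$I+C_\kappa\varepsilon K^{1/2}I_SK^{1/2}.$$

Moreover,

$$\|K^{1/2}I_SK^{1/2}\|_{\rm op}=\|I_SKI_S\|_{\rm op}\le1+\|K_S^\circ\|_F\le2.$$

So the Hessian is at most $2I$ if $c_1$ is small.

Put $\widetilde\theta=A\mu+Ab_\varepsilon$. Then $\widetilde\theta=A\mu+(\varepsilon AKA^\top)^{1/2}Og$, where $O=(AKA^\top)^{-1/2}AK^{1/2}$ has orthonormal rows. By Lemma A.4, the posterior density of $\widetilde\theta$ is at most $(\varepsilon\psi)^{-p/2}$. The ball in (1.2) has volume at most $18^{p/2}$. Since $\mathcal C$ is determined by the seed and the leaf,

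$$\mathbb Q(\widetilde\theta\in\mathcal C\mid\text{seed, leaf})\le\Big(\frac{18\,v(\mathcal C)}{\varepsilon\psi}\Big)^{p/2}. \tag{C.4}$$

This is at most $0.01$ whenever $v(\mathcal C)\le v_0:=10^{-4}\varepsilon\psi/18$.

*(iv) Conclusion.* Honesty gives $\mathbb Q(\theta^\star\in\mathcal C)\ge1-\alpha$. Also, $\theta^\star=\widetilde\theta$ when $\tau=\varepsilon$. Therefore

$$1-\alpha\le\mathbb Q(\text{bad seed})+\mathbb Q(\tau<\varepsilon)+\mathbb Q(\text{good seed},\ v\le v_0,\ \widetilde\theta\in\mathcal C)+\mathbb Q(\text{good seed},\ v>v_0).$$

The first three terms are each at most $0.01$, the third by (C.4). By (C.3), the last is at most $\mathbb P_\mu(v>v_0)+0.02$. □

**Proof of Theorem 3.** Apply Proposition C.1 with $K=K^\star$. With budget $n$, every seed is good. □

## D PROOFS FOR THE BLOCK AUDIT

In the first two lemmas, $r\in[-1,1]^N$ is fixed and only the sampling is random.

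**Lemma D.1** (One check)**.** *Consider a check at threshold $t\ge200$, with no cost limit, on a block with score $h$. If $h\le t/2$, the block is cleared almost surely, at expected cost at most $400n/t$. If $h\ge2t$, it is cleared with probability at most $1/3$.*

*Proof.* Put $J=(H^2)^\circ$. The diagonal of $H^2$ is nonnegative and sums to $\|H\|_F^2\le1$. It follows that

$$\|J\|_F\le1,\qquad\|Jr\|\le\|Hr\|+1\le\sqrt h+1,\qquad\big|r^\top Jr-\|Hr\|^2\big|\le1.$$

For $i\in S$, the variables $u_i$ are independent, with means $r_i$ and variances at most $1/\rho$. Apply Lemma A.1 to $H$ and to $J$. The triangle inequality in $L^2$ gives

$$\{\mathbb E(\widehat h-h)^2\}^{1/2}\le\Big(\frac{2\sqrt h}{\sqrt\rho}+\frac{\sqrt2}\rho\Big)+\Big(\frac{2(\sqrt h+1)}{\sqrt\rho}+\frac{\sqrt2}\rho\Big)+1\le4\sqrt{\frac h\rho}+\frac6\rho.$$

Recall that $1/\rho=t/200$.

If $h\le t/2$, the bound is at most $0.23t$. By Chebyshev's inequality, an alarm has probability at most $1/4$. The number of quiet votes minus the number of alarms is then a simple random walk with drift at least $1/2$. It reaches $+1$ in expected time at most 2. Each vote has expected cost at most $\rho n$, so Wald's identity bounds the expected total cost by $400n/t$.

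If $h\ge2t$, the bound is at most $0.215h$. A quiet vote requires $|\widehat h-h|\ge h/2$, so it has probability at most $1/4$. The walk ever reaches $+1$ with probability at most $(1/4)/(3/4)=1/3$. □

**Lemma D.2** (One audit)**.** *For $L\ge200$ and $m>0$, Audit$(L,m)$ satisfies*

$$\mathbb P(\text{pass})\le2e^{-\bar h/(3L)},\qquad\mathbb P(\text{fail})\le\frac{2\bar h}L+\frac{400n(1+\log n)}{Lm}.$$

*Proof.* Consider the $n$ independent checks without the cost limit. The audit passes exactly when all blocks are cleared at total cost at most $m$. By Lemma D.1 and the bound $h/(2L)\le n$,

$$\mathbb P(\text{pass})\le\prod_{j=1}^n\Big\{1-\tfrac23\nu(h\ge2Lj)\Big\}\le\exp\Big\{-\tfrac23\mathbb E_\nu\Big\lfloor\frac h{2L}\Big\rfloor\Big\}\le e^{2/3}e^{-\bar h/(3L)}.$$

Since $e^{2/3}<2$, the first claim follows.

Call the $j$th block *heavy* if its score exceeds $Lj/2$. Some block is heavy with probability at most $\sum_j\nu(h>Lj/2)\le2\bar h/L$. The other blocks are cleared almost surely, at total expected cost at most

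$$\sum_{j=1}^n\frac{400n}{Lj}\le\frac{400n(1+\log n)}L.$$

Markov's inequality proves the second claim. □

**Proof of Theorem 4.** Stage I uses at most $n/2$ labels, and Stage II at most $\sum_l2^{-l}n/4=n/2$. To analyze Stage II, we condition on all $N$ labels and on $T_0$. Then $r$ is fixed, so Lemma D.2 applies even when labels are reused.

*(i) Coverage.* Suppose $\bar h>\gamma\widehat L$. Since $\bar h\le2n$ and $\gamma\ge1$, an audit must have passed at a level with $L_l<\bar h/\gamma$. List these levels from the largest down. By Lemma D.2,

$$\mathbb P(\bar h>\gamma\widehat L)\le\sum_{j\ge0}2e^{-2^j\gamma/3}=2\sum_{j\ge0}(\alpha/8)^{2^j}\le\alpha/2.$$

By (3.3), $\|Ar\|^2_{B^{-1}}\le p(1+\bar h)$.

Put $z=Y-\mu$. Its coordinates are independent and centered, with variances at most $1/4$. Every $H$ has zero trace, so (3.3) also gives

$$\mathbb E\|Az\|^2_{B^{-1}}\le\tfrac14\operatorname{tr}(A^\top B^{-1}A)\le p/4.$$

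Thus $\|Az\|^2_{B^{-1}}\le p/(2\alpha)$ with probability at least $1-\alpha/2$. Since $\theta^\star-A\widehat f=Ar-Az$, with probability at least $1-\alpha$,

$$\|\theta^\star-A\widehat f\|^2_{B^{-1}}\le2p(1+\gamma\widehat L)+p/\alpha.$$

This is the event $\theta^\star\in\mathcal C$.

*(ii) The score after tuning.* Let $\widetilde f$ be given by (3.4) whatever the size of $T_0$. By Markov's inequality, $\mathbb P(\widehat f\ne\widetilde f)\le2\omega=\beta/4$.

Each $\widehat c_l$ has mean $\langle\phi_l,\mu-f\rangle_\pi$ and variance at most $1/\omega$. Clipping does not increase the error in any coordinate. By Pythagoras' theorem, $e=\mu-\widetilde f$ satisfies

$$\mathbb E\langle e,e\rangle_\pi\le n\delta^2+k/\omega.$$

Expanding (3.5) and using $\|H\|_{\rm op}\le1$ gives the deterministic inequality

$$h(H,z+e)\le3h(H,z)+4\sum_{i\in S}e_i^2.$$

By Lemma A.1, $\mathbb E|z^\top Hz|\le\sqrt2/4$. Also $\mathbb E\|Hz\|^2\le1/4$. Hence the average score of $Y-\widetilde f$ has expectation at most $3+4n\delta^2+4k/\omega$. By Markov's inequality, with probability at least $1-\beta/2$,

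$$\bar h\le\frac4\beta\Big(3+4n\delta^2+\frac{4k}\omega\Big). \tag{D.1}$$

*(iii) Volume.* Consider the first level with $L_l\ge8\bar h/\beta$. It satisfies $L_l\le\max\{L_0,16\bar h/\beta\}$. If its audit is run, both terms in the failure bound of Lemma D.2 are at most $\beta/4$. Together with (D.1), this gives $\widehat L\le C(\log n+k+n\delta^2)$ with probability at least $1-\beta$. Finally,

$$v(\mathcal C)=\det(B)^{1/p}(2+2\gamma\widehat L+1/\alpha),$$

and $\det(B)^{1/p}=\Psi_n$ by Theorem 1. □

## E PROOFS FOR INDEPENDENT SAMPLING

**Proof of Theorem 5(a).** Apply Lemma A.3 with $\underline w_i=\min\{1,\sqrt p\,\pi_i\}$ and $\eta=1$. Then $\sum_iw_i\le n\sqrt p+p\le2n\sqrt p$. Put $K=(I+R)/10$, so that $K_{ii}\le1$.

If row $i$ of $R$ is nonzero, then $w_i<1$, and hence $\pi_i\le w_i/\sqrt p$. The sampled set $S$ therefore satisfies

$$\mathbb E\|K_S^\circ\|_F^2=\frac1{100}\sum_{i\ne j}\pi_i\pi_jR_{ij}^2\le\frac1{100p}\sum_{i,j}w_iw_jR_{ij}^2\le\frac1{100}.$$

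The seed determines $S$. By Markov's inequality, the seed is good with probability at least $0.99$.

Halving the weights in (3.1) shows that $W_m\le2W_{2m}$. Thus

$$\det(AKA^\top)^{1/p}\ge\tfrac3{40}W_{2n\sqrt p}\ge\tfrac3{80}W_{n\sqrt p},$$

and Proposition C.1 completes the proof. □

**Proof of Theorem 5(b).** Take $G$ and $P$ from (B.1). Put

$$b=\mu-f,\qquad y_i=\sqrt{w_i}\,b_i,\qquad u_i=\xi_i(Y_i-f_i)/\pi_i,\qquad\widehat\Delta=u^\top G^\circ u.$$

Then $\Delta=b^\top Gb=\|Py\|^2$. Since $\operatorname{tr}G\le p$, we have $\mathbb E\widehat\Delta\in[\Delta-p,\Delta]$.

Next, $\operatorname{var}(u_i)\le\sqrt p/w_i$ and $\|P^\circ y\|\le\sqrt\Delta+\sqrt p$. Lemma A.1 gives

$$\operatorname{var}(\widehat\Delta)\le4\sqrt p\,\|P^\circ y\|^2+2p\|P\|_F^2\le10p(\Delta+p).$$

By Chebyshev's inequality, with probability at least $1-\alpha$,

$$|\widehat\Delta-\Delta|\le p+\sqrt{10p(\Delta+p)/\alpha}\le\frac\Delta2+\frac{13p}{2\alpha}. \tag{E.1}$$

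Hence the ellipsoid

$$\big\{\theta:\|\theta-Af\|^2_{V(w)^{-1}}\le2\max(\widehat\Delta,0)+13p/\alpha\big\}$$

is honest. The volume bound follows from (E.1) with $\beta$ in place of $\alpha$. □

## F PROOFS FOR THE EXAMPLES

Suppose row $j$ of $A$ has support $T$ and nonzero entries $\pm s$. By the Cauchy–Schwarz inequality and Lemma A.2, every $K\in\mathcal K_n$ satisfies

$$(AKA^\top)_{jj}\le s^2|T|\,(1+\|K_T^\circ\|_F)\le s^2|T|\,(2+\sqrt2\,|T|/n). \tag{F.1}$$

**Subgroup means.** Here $V(w)$ is diagonal. If group $j$ has total weight $m_j$, then $V(w)_{jj}\ge1/m_j$, with equality for equal weights. Hence $W_m=p/m$ for $m\le N$, and Theorem 2 gives $\Psi_n\ge3/(8n)$. Hadamard's inequality and (F.1), with $|T|=1/s=N/p\ge n$, give $\Psi_n\le4/n$.

**Proof of Proposition 6.** Put $y_i=x_i/\sqrt q$ and $\widehat\Sigma=N^{-1}\sum_iy_iy_i^\top$.

*(i) A typical pool.* We have

$$\mathbb E\|\widehat\Sigma-I\|_F^2\le\frac{\mathbb E\|y_1\|^4}N\le\frac{p^2+p/q}N\le0.02.$$

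So $\frac12I\preceq\widehat\Sigma\preceq\frac32I$ with probability at least $0.92$.

For $i\ne j$, $x_i^\top x_j$ is a sum of $p$ independent centered terms, each bounded by 1 and of variance $q^2$. Also $\|x_i\|^2$ is binomial with mean $pq\ge1$. Bernstein's inequality and a union bound show that, with probability at least $0.99$,

$$\max_{i\ne j}|y_i^\top y_j|\le C_0\Gamma\log N,\qquad\max_i\|y_i\|^2\le C_0\,p\log N,$$

for a universal $C_0$. Assume both events hold.

*(ii) Bounds on $W_m$.* The weights $w_i=m/N$ give $V(w)=\widehat\Sigma/m$, so $W_m\le2/m$. For any feasible $w$, since $\sum_ia_iy_i^\top=\widehat\Sigma$, the matrix Cauchy–Schwarz inequality gives

$$V(w)\succeq\widehat\Sigma\Big(\sum_iw_iy_iy_i^\top\Big)^{-1}\widehat\Sigma.$$

The matrix in parentheses has trace at most $C_0mp\log N$. Hence $W_m\ge1/(4C_0m\log N)$.

*(iii) Upper bound on $\Psi_n$.* Theorem 2 and step (ii) give $\Psi_n\le6/\min\{N,n\sqrt p\}$. Row $j$ of $A$ has $s^2=1/(N^2q)$ and $|T|=qN\widehat\Sigma_{jj}\le\frac32qN$. So (F.1) and Hadamard's inequality give $\Psi_n\le4(1/N+q/n)$. The smaller of these two bounds is at most $8/\min\{N,n\Gamma\}$.

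*(iv) Lower bound on $\Psi_n$.* Taking $K=I$ gives $\Psi_n\ge1/(2N)$. Next take $K_{ij}=y_i^\top y_j/(C_0n\Gamma\log N)$. Its off-diagonal entries are at most $1/n$ in absolute value. Its diagonal entries are at most 1, because $n\Gamma\ge p$. Thus $K\in\mathcal K_n$, and

$$AKA^\top=\frac{\widehat\Sigma^2}{C_0n\Gamma\log N}\succeq\frac I{4C_0n\Gamma\log N}.$$

The larger of the two lower bounds proves the claim. □
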